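\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\stb}{\mathrm{stb}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qmax}{q_{\max}}

\begin{document}
\title{The Price of Adaptivity in LOCO-AdaMP:\\ Sharp Coverage Guarantees for Adaptive Minipatch Ensembles}
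\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LOCO-AdaMP, due to Cheng and Zheng, gives confidence intervals for leave-one-covariate-out (LOCO) importance in a minipatch ensemble whose feature sampling probabilities are learned from the same data over $T$ iterations. With $m$ features per minipatch, its coverage theorem needs a sample size proportional to $m^{8(T-1)}$, and it assumes that the least important feature was never over-sampled. We determine the worst-case cost of adaptivity for the unmodified procedure. For every fixed $T$, the factor $m^{8(T-1)}$ can be replaced by $m^{3(T-1)}$, and the over-sampling assumption can be removed if the factor is $m^{T^2-1}$. {\em Both exponents are optimal}: just below these sample sizes, the coverage of the nominal $1-\alpha$ interval can tend to $(1-\alpha)^2$. For features with non-degenerate scores, the sample size $N$ depends on the number $M$ of features only through $\log M$, whereas the earlier conditions implicitly force $N\gg M^2$. Our guarantee includes the cross-entropy loss and saves a factor $N$ in the number of minipatches used for adaptation. In sparse problems we also prove coverage {\em with a sample size that does not depend on $T$}. The main step is a change of measure showing that the learned probabilities need only be consistent, and need not be accurate to order $N^{-1/2}$.
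\end{abstract}

\section{Introduction}
A feature importance score is of limited use for auditing a black-box predictor unless its uncertainty is known. Leave-one-covariate-out (LOCO) inference \citep{lei2018} supplies this uncertainty. It gives a confidence interval for the increase in test error when one feature is withheld from the fitted model. The original method needs held-out data and one refit per feature. \citet{gan2022} remove both costs for minipatch ensembles, which average a base learner over random subsets of $n$ out of $N$ observations and $m$ out of $M$ features.

\paragraph{LOCO Importance under Adaptive Sampling.} When few features matter, most uniformly drawn minipatches miss them. The sampler of \citet{liu2026} therefore retrains the ensemble $T$ times, each time favoring the features that scored well before. \citet{cheng2026} attach LOCO intervals to the last ensemble and call the result LOCO-AdaMP. Their main theorem shows that these intervals have asymptotically correct coverage, although every observation has influenced the sampling probabilities.

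\paragraph{Challenges in the Coverage Theory.} That theorem pays heavily for adaptivity. Its sample size condition contains the factor $m^{8(T-1)}$, which is $m^{32}$ for the default $T=5$. Every iteration needs more than $NM$ minipatches, the loss must be the squared error, and the sampling path must satisfy an additional assumption. We show below that the conditions also imply $N\gg M^2$, which excludes the high-dimensional problems that motivate adaptive sampling. Our goal is to find out {\em which of these restrictions belong to the procedure and which belong to its analysis}.

\subsection{Main Contributions}
We leave the algorithm, the interval and the target unchanged.
\begin{itemize}
\item In Section~\ref{sec:statement}, we prove coverage with $m^{3(T-1)}$ in place of $m^{8(T-1)}$, and with $m^{T^2-1}$ when nothing is assumed about the sampling path (Theorem~\ref{thm:main}). The theorem applies when $M\gg N$, needs no moment assumption, and needs far fewer minipatches. It includes the cross-entropy loss, a case that \citet{cheng2026} leave open.
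\item In Section~\ref{sec:sharp}, we show that for every fixed $T\ge2$ our sample size condition is necessary up to a factor $\log M$, with or without the assumption on the sampling path (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:sparse}, we show that the cost of iterating disappears in sparse problems. A sample size polynomial in $m$ and logarithmic in $M$ then suffices for every $T\ge1+\log_2M$ (Theorem~\ref{thm:sparse}).
\item In Section~\ref{sec:sketch}, we give the principle behind both positive results. For any update rule, the interval is valid once the final probabilities concentrate around a deterministic vector (Theorem~\ref{thm:transfer}).
\end{itemize}

\subsection{Related Work}
The closest work is \citet{cheng2026}, whose Theorem~1 is, to our knowledge, the only earlier coverage guarantee for adaptively sampled minipatches. For uniform sampling, \citet{gan2022} prove coverage, and \citet{zhao2026} relate the target to population importance. \citet{liu2026} prove that the adaptive sampler recovers a sparse support in logarithmically many iterations, and the growth argument in our Theorem~\ref{thm:sparse} is in the spirit of that result. Their probabilistic guarantee assumes that the sampling path stays near a data-independent path. We prove such a statement and show that it is enough for inference.

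The earlier coverage proofs use central limit theorems for cross-validation under stability \citep{bayle2020}; see also \citet{austern2020} and \citet{lei2025}. For fixed sampling probabilities we use the same ideas. Lemma~\ref{lem:oob} is the covariance argument of \citet{kale2011} and \citet{bayle2020}. Lemma~\ref{lem:bag} combines the $U$-statistic bounds of \citet{hoeffding1948,hoeffding1963} with a form of the assumption-free stability of bagging \citep{soloff2024}, and our milder dependence on $n$ comes from these known results. Replacing an estimated index by its limit through stochastic equicontinuity is classical \citep[Chapter~19]{vdv1998}. We prove equicontinuity with the $\chi^2$ change of measure used in PAC-Bayesian theory \citep{begin2016,alquier2018}.

\section{Background: LOCO Inference for Adaptive Minipatch Ensembles}\label{sec:method}
Let $\bZ=(Z_1,\dots,Z_N)$ consist of i.i.d.\ pairs $Z_i=(X_i,Y_i)\sim\cP$ with $X_i\in\bbR^M$, and let $Z^*=(X^*,Y^*)$ be an independent copy. For a cap $\delta\in(m/M,1)$, put
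\[
\cQ=\Big\{q\in(0,\delta]^M:\ \sum_{a=1}^Mq_a=m\Big\}.
\]
Under $P_q$, a random set $F\subset[M]$ contains each feature $a$ independently with probability $q_a$. Let $Q_q=P_q(\,\cdot\mid F\neq\emptyset)$. The procedure of \citet{cheng2026} starts from $q^{(1)}=(m/M,\dots,m/M)$.

\paragraph{Training and scoring.} Iteration $t$ draws $K_t$ independent minipatches $(I_k,F_k)$, where $I_k$ is a uniform $n$-subset of $[N]$ and, independently, $F_k\sim Q_{q^{(t)}}$. The base learner $H$ gives $\mu_k(x)=H(\bZ_{I_k,F_k})(x_{F_k})$. Let $\mu_{-i}$ be the average of the $\mu_k$ with $i\notin I_k$, and $\mu_{-i}^{-a}$ the average of those with $i\notin I_k$ and $a\notin F_k$. For a loss $\ell$, set
\[
\hat\Delta_a^{(t)}(Z_i)=\ell\big(Y_i,\mu_{-i}^{-a}(X_i)\big)-\ell\big(Y_i,\mu_{-i}(X_i)\big),\qquad \bar\Delta_a^{(t)}=\frac1N\sum_{i=1}^N\hat\Delta_a^{(t)}(Z_i).
\]
A score that involves an empty average is set to zero.

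\paragraph{Updating the probabilities.} For a constant $c_0>0$ and $t<T$, put
\begin{equation}\label{eq:update}
w_a=\bar\Delta_a^{(t)}-\min_l\bar\Delta_l^{(t)}+\frac{c_0}{M},\qquad q^{(t+1)}_a=\mathsf U_a(w):=\min\{\delta,\lambda w_a\},
\end{equation}
where $\lambda$ is the unique number for which these entries sum to $m$. \citet{cheng2026} describe this step as truncating the weights at a level $t^*$ and then normalizing. The two descriptions agree, because either nothing is truncated or $\lambda t^*=\delta$.

\paragraph{Target and interval.} Let $\mu^{(T)}$ be the average of the last $K_T$ predictors. Let $\mu^{(T)}_{\backslash j}$ be an average of $K_T$ predictors whose feature sets are drawn from $Q_{q^{(T)}}(\,\cdot\mid j\notin F)$. Our results also hold if $\mu^{(T)}_{\backslash j}$ averages the already trained predictors that omit $j$. The target and the interval are
\[
\Delta_j^{(T)}=\int\Big[\ell\big(y,\mu^{(T)}_{\backslash j}(x)\big)-\ell\big(y,\mu^{(T)}(x)\big)\Big]d\cP(x,y),\qquad
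\hat\bbC_j=\Big[\bar\Delta_j^{(T)}\pm\frac{z_{\alpha/2}\hat\sigma_j}{\sqrt N}\Big],
\]
where $\hat\sigma_j$ is the sample standard deviation of the scores $\hat\Delta_j^{(T)}(Z_i)$.

\paragraph{The infinite-ensemble run.} This is the same procedure with every average over minipatches replaced by its expectation given $\bZ$. Let $h_j(z)$ be the loss difference at $z$ between its final reduced and full ensembles, averaged over $\bZ$. The conditions of \citet{cheng2026} are stated in terms of $\sigma_j^2=\Var\,h_j(Z^*)$.

\section{Coverage Guarantees}\label{sec:theory}
Limits are taken as $N\to\infty$. Everything may vary with $N$ except $\alpha$, $c_0$ and the constants $B,c_1$ below. The letters $c,C$ denote positive constants that depend only on $B,c_0,c_1$, unless stated otherwise.

\subsection{Theoretical Statement}\label{sec:statement}
\begin{assumption}[Bounded predictions and analytic loss]\label{ass:bounded}
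The base learner does not depend on the order of its training points, and its predictions lie in an interval $J\subset[-B,B]$. For every possible response $y$, the function $\ell(y,\cdot)$ extends holomorphically to the complex $1/B$-neighborhood of $J$, where it is bounded by $B$.
\end{assumption}
This covers the squared loss with bounded responses, the logistic loss, and the cross-entropy loss with predicted probabilities bounded away from $0$ and $1$. Order invariance is implicit in the earlier analysis.

\begin{assumption}[Minipatch size]\label{ass:size}
We have $m\ge1$ and $\frac nN,\ \frac{\delta}{1-e^{-m}},\ \frac{m}{\delta M}\le c_1<1$.
\end{assumption}

Two quantities describe the difficulty of a problem. Neither definition is a restriction.

\begin{definition}[Stability index]
Let $\stb(n)$ be any bound, valid for all $|F|\le4\max\{m,\log n\}$, on the $\psi_2$-norm of the change in a base prediction at $X^*$ when one training point is replaced by an independent copy, conditionally on $X^*$ and the other $n-1$ points. Put $\kappa=\min\{n,\,1+n^2\stb^2(n)\}$.
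\end{definition}
This is the function $\stb$ of \citet{cheng2026}. We always have $\kappa\le n$, and $\kappa$ is bounded if $\stb(n)\lesssim1/n$.

\begin{definition}[Over-sampling ratio]
Let $j_{\min}^{(t)}$ be a minimizer of $a\mapsto\bar\Delta_a^{(t)}$. The over-sampling ratio of a run is $\hat\Gamma=\frac Mm\max_{1\le s\le t<T}q^{(s)}_{j_{\min}^{(t)}}$.
\end{definition}
Assumption~5 of \citet{cheng2026} requires this ratio to be bounded for the actual run and for the infinite-ensemble run. It makes similar demands on all runs that omit one or two observations.

The score of feature $j$ has natural scale $q_j^{(T)}$, because about that fraction of the minipatches contain $j$. We measure errors on this scale.
\begin{definition}[Negligible error]\label{def:negligible}
A deterministic sequence $\eps$ is {\em negligible for feature $j$} if
\[
\frac{q_j^{(T)}\eps+\sqrt{N/K_T}}{\hat\sigma_j}\overset{p}{\longrightarrow}0 .
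\]
\end{definition}
Call feature $j$ {\em non-degenerate} if $q_j^{(T)}/\hat\sigma_j=O_p(1)$. For such a feature and large enough $K_T$, every $\eps\to0$ is negligible.

For $\Gamma\in[1,\infty]$ and a sufficiently large constant $C_*=C_*(B,c_0,c_1)$, define
\[
\Lambda_t=\prod_{s=t}^{T-1}\Big(C_*m^{3/2}\min\big\{\Gamma,(C_*m)^{s-1}\big\}\Big),\qquad \qmax=\min\Big\{1,(C_*m)^{T-1}\frac mM\Big\}.
\]

\begin{theorem}[Coverage Guarantee]\label{thm:main}
Let Assumptions~\ref{ass:bounded} and \ref{ass:size} hold, let $T\ge2$, and let $\Gamma\in[1,\infty]$ be deterministic with $\bbP(\hat\Gamma\le\Gamma)\to1$. Put
\begin{equation}\label{eq:eps}
\eps=\Lambda_1\sqrt{\frac{\kappa\log M}{N}}+\sum_{t=1}^{T-1}\Lambda_t\sqrt{\frac{M\log M}{K_t}} .
\end{equation}
Then $\bbP\big(\Delta_j^{(T)}\in\hat\bbC_j\big)\to1-\alpha$ under either of the following conditions:
\begin{itemize}
\item[(a)] $\eps$ is negligible for feature $j$;
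\item[(b)] $\sigma_j\gg\qmax\,\eps+\sqrt{N/K_T}$, and the over-sampling ratio of the infinite-ensemble run is almost surely at most $\Gamma$.
\end{itemize}
\end{theorem}

The choice $\Gamma=\infty$ is always allowed and places no condition on the sampling path. For bounded $T$, we have $\Lambda_1^2\asymp m^{3(T-1)}$ when $\Gamma$ is bounded and $\Lambda_1^2\asymp m^{T^2-1}$ when $\Gamma=\infty$. Table~\ref{tab:compare} lists the resulting conditions. At $T=5$, the factor $m^{32}$ becomes $m^{12}$ with the over-sampling assumption and $m^{24}$ without it.

\begin{table}[htb]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{cheng2026} & Theorem~\ref{thm:main}(b)\\
\midrule
$N\gg$ & $m^{8(T-1)}\big(n^2\stb^2(n)\log(MN)+1\big)/\sigma_j^2$ & $m^{\beta}\,\kappa\log M\cdot\qmax^2/\sigma_j^2$\\
$K_t\gg$ \ ($t<T$) & $m^{8T-9}NM\log(MN)/\sigma_j^2$ & $m^{\beta}M\log M\cdot\qmax^2/\sigma_j^2$\\
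$K_T\gg$ & $m^{8T-9}NM\log(MN)/\sigma_j^2$ & $N/\sigma_j^2$\\
Loss & squared & analytic\\
Third moment & assumed bounded & no condition\\
\bottomrule
\end{tabular}
\caption{\small Sufficient conditions for bounded $T\ge2$. Here $\beta=3(T-1)$ under the over-sampling assumption of \citet{cheng2026}, and $\beta=T^2-1$ without it.}
\label{tab:compare}
\end{table}

\paragraph{Comparison with the earlier guarantee.} Suppose that $T\ge2$ is bounded, or that $m$ exceeds a suitable constant. (The induction of \citet{cheng2026} also loses a constant factor per iteration, which their conditions do not display.) Since $\qmax^2\log M\le\qmax M\le(C_*m^2)^{T-1}$, a bounded $\Gamma$ gives $\qmax^2\Lambda_1^2\log M\le(O(m^5))^{T-1}$. Also $\sum_t\Lambda_t\le2\Lambda_1$. Their assumptions therefore imply condition (b), so Theorem~\ref{thm:main} contains their theorem.

The factor $\qmax^2$ matters in high dimensions. The proof shows that $\sigma_j\le C\qmax$ always holds. Hence the earlier requirement $N\gg m^{8(T-1)}/\sigma_j^2$ implies
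\[
N\gg M^2\,(m^4/C_*^2)^{T-1}\gtrsim M^2 .
\]
For a non-degenerate feature, Theorem~\ref{thm:main} asks only for $N\gg\Lambda_1^2\,\kappa\log M$.

\subsection{Sharpness of the Sample Size Condition}\label{sec:sharp}
The next theorem shows that $N\gg\Lambda_1^2\kappa\log M$ cannot be weakened by more than the logarithm, even with arbitrarily many minipatches.

\begin{theorem}[Undercoverage below the threshold]\label{thm:lower}
Fix $T\ge2$, $\delta,\alpha\in(0,1)$ and $c_0>0$. There is a constant $C_0$ with the following property. Take any sequences with $m\to\infty$, $\Gamma\ge1$, $M\ge C_0\Gamma m$, $m\ge C_0\log(MN)$, $1\le\kappa_0\le n=o(N)$ and
\begin{equation}\label{eq:window}
1\ \ll\ \frac{\kappa_0}{N}\,m^{3(T-1)}\prod_{t=1}^{T-1}\min\{\Gamma,m^{t-1}\}^2\ \ll\ m .
\end{equation}
Then there are a distribution, a base learner with $\kappa\asymp\kappa_0$, and a feature $j$ such that Assumptions~\ref{ass:bounded} and \ref{ass:size} hold with the squared loss and, whenever $\min_tK_t$ grows fast enough,
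\[
\hat\Gamma\lesssim\Gamma\text{ with probability tending to one},\qquad \frac{\hat\sigma_j}{q_j^{(T)}}\overset p\to2,\qquad \bbP\big(\Delta_j^{(T)}\in\hat\bbC_j\big)\to(1-\alpha)^2 .
\]
If moreover $M\asymp\Gamma m$ and $\Gamma\le m^{T-1}$, then $\sigma_j\asymp1$.
\end{theorem}

Take $\Gamma=1$ and $M\asymp m$. Every sampling probability is then $O(m/M)$, so the over-sampling assumption of \citet{cheng2026} holds surely, and the exponent $3(T-1)$ is optimal under it. Taking $\Gamma=m^{T-2}$ shows that $T^2-1$ is optimal without it. For $T\ge8$ we have $T^2-1>8(T-1)$, so the earlier theorem would be false if that assumption were simply deleted.

\subsection{Arbitrarily Many Iterations under Sparsity}\label{sec:sparse}
In the infinite-ensemble run, one iteration raises the largest probability by a factor of at most $C_*m$. When $M\gg m$, raising a signal feature to the cap therefore takes at least of order $\log M/\log(C_*m)$ iterations. By Theorem~\ref{thm:lower}, the worst-case cost of iterating grows exponentially. We now show that sparse problems avoid this cost.

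Let $\Delta_a^\circ(q)$ be the LOCO importance of feature $a$ for the infinite ensemble with probabilities $q$, when every base predictor is replaced by its expectation over the training data.

\begin{assumption}[Sparse importance]\label{ass:sparse}
There are a set $\cS\subset[M]$ with $\delta|\cS|\le m/2$ and a number $\nu\ge0$ such that, for all $q\in\cQ$,
\[
\Delta_a^\circ(q)\ge\frac{16c_0}{m}\,q_a\quad(a\in\cS),\qquad |\Delta_a^\circ(q)|\le\nu q_a\quad(a\notin\cS).
\]
\end{assumption}
Appendix~\ref{app:additive} verifies this for sparse additive models, where $\nu$ is essentially the bias of the base learner.

\begin{theorem}[Coverage for arbitrarily many iterations]\label{thm:sparse}
Let Assumptions~\ref{ass:bounded}--\ref{ass:sparse} hold and let $T\ge1+\log_2M$. If
\[
\eps=m^{3/2}\nu+m^2\sqrt{\frac{\kappa\log M}{N}}+m\sqrt{\frac{M\log(MT)}{\min_{t<T}K_t}}
\]
is negligible for feature $j$, then $\bbP\big(\Delta_j^{(T)}\in\hat\bbC_j\big)\to1-\alpha$.
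\end{theorem}
For a non-degenerate feature, the sample size condition is $N\gg\kappa m^4\log M$, regardless of $T$. The proof also shows that all signal features reach the cap with probability tending to one. The theorem thus applies when $M\gg N$ and adaptation has changed the ensemble substantially.

\subsection{Proof Sketch}\label{sec:sketch}
\paragraph{Main idea: consistency of $q^{(T)}$ is enough.} Changing $q^{(T)}$ moves both the center of the interval and the target. Bounding these movements separately requires an accuracy of $o(N^{-1/2})$, which leads \citet{cheng2026} to a leave-two-out analysis. We use the fact that the two movements nearly cancel.

Call $\pi\in\bbR^M$ an {\em envelope} of $q^\circ\in\cQ$ if $q_a^\circ\le\pi_a\le\delta$ for all $a$ and $\sum_a\pi_a\le m+2$. Put $\|x\|_\pi^2=\sum_a|x_a|^2/\pi_a$.

\begin{theorem}[Coverage for any update rule]\label{thm:transfer}
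Let Assumptions~\ref{ass:bounded} and \ref{ass:size} hold. Let $q^{(T)}\in\cQ$ be chosen by any rule, possibly data-dependent and randomized, before the last $K_T$ minipatches are drawn. Suppose that $\|q^{(T)}-q^\circ\|_\pi=O_p(\eps)$ for a deterministic $q^\circ\in\cQ$, a deterministic envelope $\pi$ of $q^\circ$, and a sequence $\eps\gtrsim\sqrt{\kappa/N}$. If $\eps$ is negligible for feature $j$, then $\bbP\big(\Delta_j^{(T)}\in\hat\bbC_j\big)\to1-\alpha$.
\end{theorem}

To prove this, we expand the scaled estimation error as a power series in the signed measure $P_q-P_{q^\circ}$. Each coefficient is an out-of-bag error indexed by fixed feature sets, so only its second moment is needed. The Cauchy--Schwarz inequality in $L^2(P_\pi)$ then controls all nearby $q$ at once, without any dependence on $M$.

\paragraph{One iteration amplifies errors by $m^{3/2}$.} We compare the actual run with a deterministic one. The map from probabilities to scores is Lipschitz in $\|\cdot\|_\pi$ with a constant free of $m$ and $M$. The normalization in \eqref{eq:update} costs a factor $m$, and passing to the next envelope costs $\sqrt m$. The minimum in \eqref{eq:update} copies the error of one feature to all the others, which costs the over-sampling ratio of that feature. At iteration $t$ this ratio is at most $(C_*m)^{t-1}$, and this is why no assumption on it is needed.

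\paragraph{Attaining the amplification.} In the counterexample, each iteration has one feature that attains the minimum, and its score responds to the sampling rate of a large block of features. This magnifies an initial sampling fluctuation until the last ensemble can tell whether that fluctuation was unusually large. The last ensemble then selects its predictor accordingly.

\section{Discussion}
For each fixed $T$, the worst-case sample size for LOCO-AdaMP at a non-degenerate feature is $\kappa\Lambda_1^2$ up to a factor $\log M$, in the range of parameters covered by Theorem~\ref{thm:lower}. The exponential dependence on $T$ and the role of over-sampling are properties of the procedure. The exponent $8$, the restriction $N\gg M^2$ and the restriction to the squared loss are not. The counterexample is artificial, and Theorem~\ref{thm:sparse} describes a natural setting in which the amplification does not occur.

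Several questions remain open. Our results are asymptotic, and their constants grow quickly as $\delta\to1$. We do not claim that the conditions on $K_t$ or the dependence on $\sigma_j$ are optimal. We do not cover features for which $\hat\sigma_j/q_j^{(T)}$ vanishes faster than $\eps$, as can happen for pure noise features. Finally, non-smooth losses such as the absolute error would need a different proof of equicontinuity.

\appendix
\section{Proofs of Main Theoretical Results}
Lemmas are stated where they are first needed and are proved in Sections~\ref{app:key} and \ref{app:support}. We take $N$ large enough that $n/(N-1)\le(1+c_1)/2$.

\subsection{Definitions and Notations}
An {\em array} is a family of functions $f=(f_F)_{F\subset[M]}$ such that $f_\emptyset=0$ and $f_F(x)\in J$ for $F\ne\emptyset$. Our main examples are
\[
\hat f_F(x)=\binom Nn^{-1}\sum_{|I|=n}H(\bZ_{I,F})(x_F),
\]
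the same average $\hat f^{-i}_F$ over the sets $I\not\ni i$, and $f^\circ_F(x)=\bbE\hat f_F(x)$. For an array $f$, a point $x$ and a feature $a$, define
\[
A_{a,F}=\big(f_F(x),\ f_{F\cup\{a\}}(x)-f_{F\setminus\{a\}}(x),\ \ind(a\in F),\ \ind(F=\emptyset)\big),\qquad A_a(q)=\bbE_{F\sim P_q}A_{a,F}.
\]
Write $A_a(q)=(u,u_a,q_a,p)$. Here $u$ is a multilinear polynomial in $q$, $u_a=\partial u/\partial q_a$, and $p=\prod_l(1-q_l)$. On $\cQ$ we have $p\le e^{-m}$, and Assumption~\ref{ass:size} gives $1-p-q_a\ge(1-c_1)(1-e^{-1})$.

The mean of $f_F(x)$ under $Q_q$ is $\mu=u/(1-p)$. Its mean given $a\in F$ is $u+(1-q_a)u_a$, and $Q_q(a\in F)=q_a/(1-p)$. Its mean given $a\notin F$ is therefore $\mu-q_aD_a$, where
\[
D_a=\frac{(1-q_a)u_a-p\mu}{1-p-q_a}.
\]
So the loss difference at $z=(x,y)$ equals $q_ag_a(z;f,q)$, with the {\em normalized score}
\begin{equation}\label{eq:g}
g_a(z;f,q)=-D_a\int_0^1\ell'(y,\mu-sq_aD_a)\,ds=:\Psi\big(y,A_a(q)\big).
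\end{equation}
Splitting the numerator of $D_a$ gives $\Psi=u_a\Psi_1+p\Psi_2$. We write $\cP\phi=\int\phi\,d\cP$, so that $\Delta_a^\circ(q)=q_a\cP g_a(\cdot;f^\circ,q)$, and we put $\bar g_a(q)=N^{-1}\sum_ig_a(Z_i;\hat f^{-i},q)$. Let $\cR\subset\bbR^4$ be the set of all values of $A_a(q)$ as $f$, $x$, $a$ and $q\in\cQ$ vary.

\begin{lem}[Regularity of the score]\label{lem:analytic}
Uniformly in $y$, the functions $\Psi,\Psi_1,\Psi_2$ are holomorphic and bounded by $C$ on the complex $c$-neighborhood of $\cR$, and they are $C$-Lipschitz on $\cR$. The $k$-linear form $\Psi^{[k]}(y,A)=\nabla_A^k\Psi(y,A)/k!$ is bounded by $C^{k+1}$ and is $C^{k+1}$-Lipschitz on $\cR$.
\end{lem}

Put $\kappa_F=\kappa$ if $|F|\le4\max\{m,\log n\}$, and $\kappa_F=n$ otherwise.

\begin{lem}[Bagged predictors]\label{lem:bag}
Let $f$ be $\hat f$ or $\hat f^{-i}$. Then $\|f_F(X^*)-f_F^\circ(X^*)\|_{\psi_2}\le C\sqrt{\kappa_F/N}$. Replacing one training point by an independent copy changes $f_F(X^*)$ by at most $C\sqrt{\kappa_F}/N$ in $L^2$. Also $\|\hat f_F(X^*)-\hat f_F^{-i}(X^*)\|_{L^2}\le C\sqrt{\kappa_F}/N$.
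\end{lem}

Let $\omega=\omega^{q,a}$ be the sum of the laws of $F$, $F\cup\{a\}$ and $F\setminus\{a\}$ under $P_q$. Lemma~\ref{lem:analytic} gives
\begin{equation}\label{eq:lipf}
|g_a(z;f,q)|\le C,\qquad |g_a(z;f,q)-g_a(z;f',q)|\le C\sum_F\omega_F|f_F(x)-f'_F(x)| .
\end{equation}
For $d\ge m$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
P_q(|F|+1>4d)\le P_q(|F|>3d)\le e^{-(3\log3-2)d}\le e^{-d}.
\end{equation}
Taking $d=\max\{m,\log n\}$, we obtain
\begin{equation}\label{eq:mass}
\sum_F\omega_F=3,\qquad\sum_F\omega_F|F|\le3(m+1),\qquad\sum_F\omega_F\kappa_F\le6\kappa .
\end{equation}
Since $Z_i$ is independent of $\hat f^{-i}$, it follows that for deterministic $q\in\cQ$,
\begin{equation}\label{eq:fixedq}
\big\|g_a(Z_i;\hat f^{-i},q)-g_a(Z_i;f^\circ,q)\big\|_{\psi_2}\le C\sqrt{\kappa/N}.
\end{equation}
The same bound holds with $(Z^*,\hat f)$ in place of $(Z_i,\hat f^{-i})$. Finally, for a function $\phi(z;f)$, let
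\[
\bbG(\phi)=\frac1{\sqrt N}\sum_{i=1}^N\big[\phi(Z_i;\hat f^{-i})-\cP\phi(\cdot;\hat f)\big],\qquad
\bbG^\circ(\phi)=\frac1{\sqrt N}\sum_{i=1}^N\big[\phi(Z_i;f^\circ)-\cP\phi(\cdot;f^\circ)\big].
\]
We abbreviate $\bbG(g_j(\cdot;\cdot,q))$ to $\bbG_q$, and likewise for $\bbG^\circ_q$.

\subsection{Proof of Theorem~\ref{thm:transfer}}
We need four lemmas. For the squared loss, a bound similar to the first appears in \citet{liu2026} and \citet{cheng2026}.

\begin{lem}[Monte Carlo error]\label{lem:mc}
Fix $\bZ$ and $q\in\cQ$, and run one iteration with $K$ minipatches. For all $i$, $a$ and $r\ge2$,
\[
\big\|\hat\Delta_a(Z_i)-q_ag_a(Z_i;\hat f^{-i},q)\big\|_{L^r}\le C\Big(\sqrt{\frac{q_ar}{K}}+\frac rK\Big).
\]
The corresponding target differs from $q_j\cP g_j(\cdot;\hat f,q)$ by at most $C/\sqrt K$ in $L^1$.
\end{lem}

\begin{lem}[Out-of-bag linearization]\label{lem:oob}
Let $\phi$ be deterministic and bounded, with $|\phi(z;f)-\phi(z;f')|\le\sum_F\omega_F|f_F(x)-f'_F(x)|$ for some numbers $\omega_F\ge0$. Then $\|\bbG(\phi)-\bbG^\circ(\phi)\|_{L^2}\le C\sum_F\omega_F\sqrt{\kappa_F/N}$.
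\end{lem}

\begin{lem}[Smoothness in the probabilities]\label{lem:smooth}
Let $\pi$ be an envelope of $q^\circ$, and let $q\in\cQ$ satisfy $v=\|q-q^\circ\|_\pi\le1$. For all $z$ and $f$, the differences $\partial_a=g_a(z;f,q)-g_a(z;f,q^\circ)$ satisfy $\max_a|\partial_a|\le Cv$ and $\sum_a\pi_a\partial_a^2\le Cv^2$.
\end{lem}

\begin{lem}[Equicontinuity]\label{lem:equi}
Let $q^\circ$ and its envelope $\pi$ be deterministic. For $v\le c$,
\[
\bbE\sup\big\{|\bbG_q-\bbG_{q^\circ}|:\ q\in\cQ,\ \|q-q^\circ\|_\pi\le v\big\}\le Cv .
\]
\end{lem}

Write $q=q^{(T)}$, and let $\tilde\sigma$ be the sample standard deviation of the numbers $g_j(Z_i;\hat f^{-i},q)$. We apply Lemma~\ref{lem:mc} conditionally on $(\bZ,q)$. Since the sample standard deviation is a seminorm, this gives
\[
\sqrt N\big(\bar\Delta_j^{(T)}-\Delta_j^{(T)}\big)=q_j\bbG_q+O_p\big(\sqrt{N/K_T}\big),\qquad\hat\sigma_j=q_j\tilde\sigma+O_p\big(K_T^{-1/2}\big).
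\]
As $\tilde\sigma\le C$, the second relation shows that {\em every negligible sequence tends to zero}, however $q^{(T)}$ was chosen.

Let $\tau^2=\Var\,g_j(Z^*;f^\circ,q^\circ)$. The sample standard deviation $\hat s$ of the bounded i.i.d.\ variables $g_j(Z_i;f^\circ,q^\circ)$ satisfies $\bbE(\hat s-\tau)^2\le\Var(\hat s^2)/\tau^2\le C/N$, and $\hat s=0$ if $\tau=0$. By Lemma~\ref{lem:smooth} and \eqref{eq:fixedq}, $\tilde\sigma=\hat s+O_p(\eps)$. By Lemmas~\ref{lem:equi} and \ref{lem:oob}, together with \eqref{eq:lipf} and \eqref{eq:mass}, $\bbG_q=\bbG^\circ_{q^\circ}+O_p(\eps)$. Hence
\begin{equation}\label{eq:expansion}
\begin{split}
\sqrt N\big(\bar\Delta_j^{(T)}-\Delta_j^{(T)}\big)&=q_j\bbG^\circ_{q^\circ}+q_jO_p(\eps)+O_p\big(\sqrt{N/K_T}\big),\\
\hat\sigma_j&=q_j\tau+q_jO_p(\eps)+O_p\big(K_T^{-1/2}\big).
\end{split}
\end{equation}
So far, negligibility has been used only through $\eps\to0$.

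By negligibility, all the remainders in \eqref{eq:expansion} are $o_p(\hat\sigma_j)$. Thus $q_j\tau/\hat\sigma_j\overset p\to1$. It follows that $\eps/\tau\to0$, and so $\tau\sqrt N\to\infty$. The summands of $\bbG^\circ_{q^\circ}$ are i.i.d.\ and bounded by $C$, so Lindeberg's condition holds and $\bbG^\circ_{q^\circ}/\tau\overset d\to N(0,1)$. Slutsky's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The next lemma sharpens a perturbation bound of \citet{cheng2026}, which loses a factor $m^3$ in $\ell_1$.

\begin{lem}[The update map]\label{lem:update}
Let $w,w^\circ$ have entries at least $c_0/M$, and put $q=\mathsf U(w)$ and $q^\circ=\mathsf U(w^\circ)$. The multiplier in \eqref{eq:update} satisfies $\lambda\le m/c_0$. If $|w_a-w_a^\circ|\le x_a+b/M$ for all $a$, where $x_a,b\ge0$ and $\|x\|_1+b\le1$, then
\[
|q_a-q_a^\circ|\le C\big(mx_a+(\|x\|_1+b)\,q_a^\circ\big).
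\]
\end{lem}

\paragraph{A deterministic reference run.} Start from $q^{\circ(1)}=\pi^{(1)}=q^{(1)}$. At step $t$, let
\[
R_a^{(t)}=\max_{s\le t}q_a^{\circ(s)},\qquad\cM_t=\big\{a:\ R_a^{(t)}\le2\Gamma m/M\big\},
\]
and define
\begin{gather*}
w_a^\circ=\Big(\Delta_a^\circ(q^{\circ(t)})-\min_{l\in\cM_t}\Delta_l^\circ(q^{\circ(t)})\Big)_++\frac{c_0}M,\qquad q^{\circ(t+1)}=\mathsf U(w^\circ),\\
\pi_a^{(t+1)}=\min\Big\{\delta,\ q_a^{\circ(t+1)}+\frac{\pi_a^{(t)}}{3m}+\frac1M\Big\}.
\end{gather*}
A minimum over the empty set is read as zero. By induction, $\pi^{(t)}$ is an envelope of $q^{\circ(t)}$, and
\begin{equation}\label{eq:pi}
\pi_a^{(t)}\ge1/M,\qquad\|x\|_{\pi^{(t+1)}}\le\sqrt{3m}\,\|x\|_{\pi^{(t)}},\qquad\|x\|_1\le\sqrt{3m}\,\|x\|_{\pi^{(t)}}.
\end{equation}
By \eqref{eq:lipf}, $w_a^\circ\le C\max_lq_l^{\circ(t)}+c_0/M$. Since $\lambda\le m/c_0$, one step multiplies the largest probability by at most $Cm$. For large enough $C_*$, therefore,
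\begin{equation}\label{eq:growth}
R_a^{(t)}\le(C_*m)^{t-1}m/M .
\end{equation}
The same argument applies to the probabilities $q^{*(t)}$ of the infinite-ensemble run. In particular, $q_j^{*(T)}\le\qmax$ and $\sigma_j\le C\qmax$.

We measure the distance from the reference run by
\[
e_t=\max_a\frac{|q_a^{(t)}-q_a^{\circ(t)}|}{R_a^{(t)}},\qquad v_t=\|q^{(t)}-q^{\circ(t)}\|_{\pi^{(t)}},\qquad E_t=\min\Big\{\frac12,\ \max_{s\le t}(e_s+v_s)\Big\}.
\]

\begin{lem}[Tracking]\label{lem:track}
With $\eps$ as in \eqref{eq:eps}, we have $\bbE\big[E_T\,\ind(\hat\Gamma\le\Gamma)\big]\le C\eps$. The same bound holds for the infinite-ensemble run, with its own distance $E_T^*$ and its own over-sampling ratio.
\end{lem}

\paragraph{Proof under (a).} A negligible $\eps$ tends to zero, so Lemma~\ref{lem:track} gives $e_T+v_T=O_p(\eps)$. Now apply Theorem~\ref{thm:transfer} with $q^\circ=q^{\circ(T)}$ and $\pi=\pi^{(T)}$.

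\paragraph{Proof under (b).} Since $\sigma_j\le C\qmax$, we again have $\eps\to0$ and $e_T+v_T=O_p(\eps)$. Thus $q_j^{(T)}=q_j^\circ+O_p(\qmax\eps)$, and \eqref{eq:expansion} gives
\[
\hat\sigma_j=q_j^\circ\tau+O_p\big(\qmax\eps+K_T^{-1/2}\big).
\]
On the other hand, $h_j(z)=\bbE\big[q_j^{*(T)}g_j(z;\hat f,q^{*(T)})\big]$, and
\[
\big|q_j^{*(T)}g_j(z;\hat f,q^{*(T)})-q_j^\circ g_j(z;\hat f,q^\circ)\big|\le C\qmax E_T^* .
\]
This follows from Lemma~\ref{lem:smooth} if $E_T^*<1/2$, and from boundedness otherwise. Lemma~\ref{lem:track} and \eqref{eq:fixedq} now give $\|h_j-q_j^\circ g_j(\cdot;f^\circ,q^\circ)\|_{L^2(\cP)}\le C\qmax\eps$. Hence $|\sigma_j-q_j^\circ\tau|\le C\qmax\eps$. Under (b), it follows that $\hat\sigma_j/\sigma_j\overset p\to1$. Since $q_j^{(T)}=O_p(\qmax)$, the sequence $\eps$ is negligible, and (a) applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof, constants may depend on $T,\delta,c_0,\alpha$, but not on $C_0$. Put $\Gamma_t=\min\{\Gamma,m^{t-1}\}$.

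It suffices to analyze the infinite-ensemble run. Indeed, fix $N$ and let $\min_tK_t\to\infty$. By Lemma~\ref{lem:mc} and the continuity of $\Psi$ and $\mathsf U$, all probabilities, all scores and the target converge in probability to those of that run. If the $K_t$ grow fast enough, the differences are at most $(MN)^{-2}$ with probability tending to one. Errors of this size affect none of the limits below.

\subsubsection{The Construction}
Let $Y=1$, let $\xi,\xi'$ be independent uniform signs, and let feature $a$ equal $8a+2\xi+\xi'$. Each feature reveals its own index and both signs. A base learner can therefore use $F$, the signs of its training points, and the signs of the test point.

Split $[M]$ into single features $l_1,\dots,l_T$, a block $\cB$ of size $k=\lfloor(M-T)/2\rfloor$, and a block $\cA$ containing the rest. The tested feature is $j=l_T$. For $t<T$, the intended score of feature $a$ in iteration $t$ is $d_a^{(t)}/M$, where
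\[
d_a^{(t)}=\begin{cases}t,&a\in\cA,\\-1,&a=l_t,\\ \Gamma_{t+1},&a\in\{l_{t+1},\dots,l_T\},\\0,&\text{otherwise}.\end{cases}
\]
The intended probabilities are $\bar q^{(1)}=q^{(1)}$ and $\bar q_a^{(t+1)}=m(d_a^{(t)}+1+c_0)/W_t$, where
\[
W_t=\sum_a(d_a^{(t)}+1+c_0)=M\big(1+c_0+t/2+o(1)\big).
\]
Thus $\bar q^{(t)}_{l_r}\asymp\Gamma_tm/M$ for $r\ge t$, and the other entries are of order $m/M$. For large $C_0$, all entries are at most $\delta/2$.

Let $S=|F\cap\cB|$ and $\bar S_t=\sum_{a\in\cB}\bar q_a^{(t)}$. Then $\bar S_t/m\to(1+c_0)/(1+2c_0+t)$, and these $T$ limits are distinct. Let $t(F)$ be the index of the limit nearest to $S/m$, with ties going to the smaller index.

The base learner predicts $0$ if $|F|>2m$, and it predicts $f_F^{[t(F)]}$ otherwise. For $t<T$,
\[
f_F^{[t]}=\sum_a\beta_a^{(t)}\big(\ind(a\in F)-\bar q_a^{(t)}\big)+\big(\ind(l_t\in F)-\bar q_{l_t}^{(t)}\big)V^{[t]},\qquad\beta_a^{(t)}=\frac{\sqrt{1+d_a^{(t)}/M}-1}{\bar q_a^{(t)}} .
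\]
Here, with $\eta=\sqrt{\kappa_0}/n$ and training indices $I$,
\[
V^{[1]}=\sin\Big(\eta\sum_{i\in I}\xi_i\Big),\qquad V^{[t]}=\ind(S>\bar S_t)-P_{\bar q^{(t)}}(S>\bar S_t)\quad(2\le t<T).
\]
The last predictor uses the signs of the test point and a threshold $\vartheta$ that is chosen below:
\[
f_F^{[T]}=\ind(j\in F)\Big[\xi\,\ind\big(|S-\bar S_T|>\vartheta\big)+\xi'\,\ind\big(|S-\bar S_T|\le\vartheta\big)\Big].
\]
We have $|\beta_a^{(t)}|\le|d_a^{(t)}|/(M\bar q_a^{(t)})$. This is $0$ on $\cB$, $O(1/m)$ on $\cA$, and $O(1)$ on $l_1,\dots,l_T$, because $\Gamma_{t+1}\le m\Gamma_t$. Also $\sum_a|\beta_a^{(t)}|\bar q_a^{(t)}\le C$. Hence $|f_F^{[t]}|\le C(1+|F|/m)$, and the learner is bounded. One training point changes a prediction by at most $2\eta$, so we may take $\stb(n)=3\eta$, which gives $\kappa\asymp\kappa_0$.

\subsubsection{Amplification of the Sampling Error}
By symmetry, $q^{(t)}$ is constant on $\cB$. Write $q_a^{(t)}=(1+y_t)\bar q_a^{(t)}$ for $a\in\cB$, and let $e_t=\max_a|q_a^{(t)}/\bar q_a^{(t)}-1|$ in this proof. Note that $e_1=0$.

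Suppose that $e_t\le c$. By the Chernoff bound, the event $\{0<|F|\le2m,\ t(F)=t\}$ fails with probability at most $Ce^{-cm}$, both under $P_{q^{(t)}}$ and under $P_{q^{(t)}}(\,\cdot\mid a\notin F)$ for every $a$. In iteration $t$ we may therefore replace the learner by $f^{[t]}$ and $Q_{q^{(t)}}$ by $P_{q^{(t)}}$. This changes every loss difference by at most $CMe^{-cm}$, which is below $(MN)^{-2}$ for large $C_0$. We make this replacement from now on.

Let $G=N^{-1/2}\sum_i\xi_i$ and $G'=N^{-1/2}\sum_i\xi_i'$. Put $s_2=m\sqrt{\kappa_0/N}$ and $s_{t+1}=m^{3/2}\Gamma_ts_t$ for $t\ge2$. The middle term of \eqref{eq:window} equals $ms_T^2$, so $m^{-1/2}\ll s_T\ll1$. We prove by induction that, for $2\le t\le T$,
\begin{equation}\label{eq:amplify}
e_t=O_p(s_t),\qquad y_t=s_t\big(\gamma_tG+o_p(1)\big)\quad\text{for a deterministic }\gamma_t\text{ with }|\gamma_t|\asymp1 .
\end{equation}

Fix $1\le t<T$, and assume \eqref{eq:amplify} at $t$ if $t\ge2$. We drop the superscript $t$ and write $l=l_t$. Let $V_i$ be the mean of $V^{[t]}$ over the minipatches that omit $i$, and let $\rho=s_{t+1}/(m\Gamma_t)\to0$. We claim that
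\begin{equation}\label{eq:sensor}
\frac1N\sum_iV_i=\rho\big(\gamma G+o_p(1)\big),\qquad\frac1N\sum_iV_i^2=O_p(\rho^2),
\end{equation}
for a deterministic $\gamma$ with $|\gamma|\asymp1$.

For $t=1$ we have $\rho=\sqrt{\kappa_0/N}$. The first average is the $U$-statistic with the centered kernel $V^{[1]}$, and this kernel has variance at most $n\eta^2$. The linear term of its Hoeffding decomposition is $n\sin(\eta)\cos^{n-1}(\eta)\,G/\sqrt N$. The coefficient of $G$ is of order $\rho$, because $\eta\le n^{-1/2}$. The other terms have total variance at most $(n/N)^2n\eta^2=o(\rho^2)$. The same decomposition gives $\bbE V_i^2=O(\rho^2)$.

For $t\ge2$ we have $\rho=\sqrt m\,s_t$ and $V_i=\varphi(y_t)$, where
\[
\varphi(y)=\bbP\big\{\mathrm{Bin}(k,(1+y)\bar S_t/k)>\bar S_t\big\}-\bbP\big\{\mathrm{Bin}(k,\bar S_t/k)>\bar S_t\big\}.
\]
Differentiating the binomial likelihood gives $|\varphi'|\le C\sqrt m$ and $|\varphi''|\le Cm$ on $[-1/2,1/2]$. It also gives $\varphi'(0)=\bbE_{P_{\bar q}}(S-\bar S_t)_+/(1-\bar S_t/k)$, which is of order $\sqrt m$ by the central limit theorem. Since $\varphi(0)=0$, Taylor's formula yields $V_i=\varphi'(0)y_t+O_p(\rho^2)$. This proves \eqref{eq:sensor}.

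The out-of-bag prediction for observation $i$ is
\[
\mu_i=\sum_a\beta_a(q_a-\bar q_a)+(q_l-\bar q_l)V_i=O(e_t).
\]
Excluding feature $a$ lowers it by
\[
b_{a,i}=\begin{cases}q_a\beta_a,&a\notin\cB\cup\{l\},\\ (q_l-\bar q_l)(1+y_t)\varphi'(y_t)/k=O(\sqrt m\,e_t/M),&a\in\cB,\\ q_l(\beta_l+V_i),&a=l,\end{cases}
\]
where the middle line is zero for $t=1$. The score is $2(1-\mu_i)b_{a,i}+b_{a,i}^2$, and $2\bar q_a\beta_a+(\bar q_a\beta_a)^2=d_a/M$ by construction. We also have $\sqrt m\,e_t=o_p(s_{t+1})$ and $M\bar q_l\rho\asymp s_{t+1}$. With \eqref{eq:sensor}, these facts give, uniformly in $a\ne l$,
\[
M\bar\Delta_a=d_a+(1+d_a)\,o_p(s_{t+1}),\qquad M\bar\Delta_l=-1+s_{t+1}\big(\gamma'G+o_p(1)\big),
\]
where $\gamma'=2\gamma M\bar q_l\rho/s_{t+1}$ satisfies $|\gamma'|\asymp1$. With probability tending to one, $l$ is therefore the unique minimizer. In that case $Mw_l=c_0$, and
\begin{align*}
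Mw_a&=d_a+1+c_0-s_{t+1}\gamma'G+(1+d_a)\,o_p(s_{t+1})\qquad(a\ne l),\\
M\sum_aw_a&=W_t-Ms_{t+1}\big(\gamma'G+o_p(1)\big).
\end{align*}
Each $mw_a/\sum_{a'}w_{a'}$ equals $\bar q_a^{(t+1)}(1+O_p(s_{t+1}))$, uniformly in $a$. So the cap is inactive with probability tending to one, $e_{t+1}=O_p(s_{t+1})$, and
\[
y_{t+1}=-s_{t+1}\gamma'G\Big(\frac1{1+c_0}-\frac1{1+c_0+t/2}\Big)+o_p(s_{t+1}).
\]
This proves \eqref{eq:amplify}. Since $j_{\min}^{(t)}=l_t$, it also proves the bound on $\hat\Gamma$.

\subsubsection{The Final Interval}
The coefficient $\gamma_T$ does not depend on $\vartheta$, so we may set $\vartheta=\bar S_Ts_T|\gamma_T|z_{\alpha/2}$. Under $P_{q^{(T)}}$, the count $S$ has mean $\bar S_T(1+y_T)$ and standard deviation at most $\sqrt m=o(\bar S_Ts_T)$. By \eqref{eq:amplify}, Chebyshev's inequality and the asymptotic normality of $G$,
\[
\theta:=P_{q^{(T)}}\big(|S-\bar S_T|>\vartheta\big)=\ind\big(|G|>z_{\alpha/2}\big)+o_p(1).
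\]
The last ensemble predicts $q_j(\theta\xi+(1-\theta)\xi')$, as do its out-of-bag versions. The reduced ensemble predicts $0$. The loss difference minus its $\cP$-mean is therefore
\begin{equation}\label{eq:finalscore}
2q_j\big[\theta\xi+(1-\theta)\xi'-q_j\theta(1-\theta)\xi\xi'\big].
\end{equation}
It follows that $\hat\sigma_j/q_j\overset p\to2$ and
\[
\frac{\sqrt N\big(\bar\Delta_j^{(T)}-\Delta_j^{(T)}\big)}{\hat\sigma_j}=G\,\ind\big(|G|>z_{\alpha/2}\big)+G'\,\ind\big(|G|\le z_{\alpha/2}\big)+o_p(1).
\]
The pair $(G,G')$ is asymptotically standard normal. In the limit, the interval covers exactly when both $|G|$ and $|G'|$ are at most $z_{\alpha/2}$, and this has probability $(1-\alpha)^2$.

If $M\asymp\Gamma m$ and $\Gamma\le m^{T-1}$, then $\bar q_j^{(T)}\asymp1$. Averaging \eqref{eq:finalscore} over $\bZ$ and using bounded convergence gives $\sigma_j^2/(\bar q_j^{(T)})^2\to4\alpha^2+4(1-\alpha)^2$. \qed

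\subsection{Proof of Theorem~\ref{thm:sparse}}
\begin{lem}[Uniform deviation]\label{lem:uniform}
We have $\bbE\sup_{q\in\cQ}\max_a\big|\bar g_a(q)-\cP g_a(\cdot;f^\circ,q)\big|\le C\sqrt{\kappa m\log M/N}$.
\end{lem}
Being negligible, $\eps$ tends to zero. Let
\[
\zeta=\nu+\max_{t<T}\max_a\frac{\big|\bar\Delta_a^{(t)}-\Delta_a^\circ(q^{(t)})\big|}{q_a^{(t)}+m/M}.
\]
Lemma~\ref{lem:uniform}, and Lemma~\ref{lem:mc} with $r=2+\log(MT)$, give $\bbE\zeta\le Cm^{-3/2}\eps$. Hence $8m\zeta\le c_0$ with probability tending to one. On this event, we show by induction that
\begin{equation}\label{eq:doubling}
q_a^{(t)}\le2m/M\quad(a\notin\cS),\qquad q_a^{(t)}\ge\min\{\delta,2^{t-1}m/M\}\quad(a\in\cS).
\end{equation}
This holds for $t=1$. Suppose that it holds for some $t<T$. Then $|\bar\Delta_a^{(t)}|\le3\zeta m/M$ outside $\cS$, and $\bar\Delta_a^{(t)}\ge(16c_0/m-2\zeta)q_a^{(t)}\ge8c_0q_a^{(t)}/m$ on $\cS$. So the minimum score has absolute value at most $3\zeta m/M\le c_0/M$, and
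\[
c_0\le Mw_a\le c_0+6\zeta m\le2c_0\quad(a\notin\cS),\qquad w_a\ge8c_0q_a^{(t)}/m\quad(a\in\cS).
\]
Since $\lambda\le m/c_0$, the first part of \eqref{eq:doubling} holds at $t+1$. The features outside $\cS$ receive total probability at least $m/2$, so $\lambda\ge m/(4c_0)$. Thus $q_a^{(t+1)}\ge\min\{\delta,2q_a^{(t)}\}$ on $\cS$, which completes the induction.

As $2^{T-1}\ge M$, we have $q_a^{(T)}=\delta$ on $\cS$. Any two entries outside $\cS$ are within a factor $1+6\zeta m/c_0$ of each other, and their average is $(m-\delta|\cS|)/(M-|\cS|)$. Let $q^\circ$ equal this average outside $\cS$ and $\delta$ on $\cS$. Then $\|q^{(T)}-q^\circ\|_{q^\circ}\le6\zeta m^{3/2}/c_0=O_p(\eps)$, and Theorem~\ref{thm:transfer} applies with $\pi=q^\circ$. \qed

\subsection{Proofs of Key Lemmas}\label{app:key}
\subsubsection{Proof of Lemma~\ref{lem:mc}}
Let $O_k=\ind(i\notin I_k)$ and $S_k=\ind(a\in F_k)$. Let $\hat x_1,\dots,\hat x_4$ be the averages over $k$ of $O_k$, $O_k\mu_k(X_i)$, $O_kS_k$ and $O_kS_k\mu_k(X_i)$, and let $x_1,\dots,x_4$ be their expectations. Then $x_1-x_3\ge(1-c_1)^2$ and $|x_3|+|x_4|\le Cq_a$. Put $\epsilon_1=|\hat x_1-x_1|+|\hat x_2-x_2|$ and $\epsilon_2=|\hat x_3-x_3|+|\hat x_4-x_4|$. We have
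\[
\hat\mu:=\mu_{-i}(X_i)=\frac{\hat x_2}{\hat x_1},\qquad\hat b:=\mu_{-i}(X_i)-\mu_{-i}^{-a}(X_i)=\frac{\hat x_4-\hat x_3\hat\mu}{\hat x_1-\hat x_3}.
\]
The same formulas without hats give $\mu$ and $b=q_aD_a$ for the array $\hat f^{-i}$.

If $\epsilon_1+\epsilon_2\le(1-c_1)^2/2$, then $|\hat\mu-\mu|\le C\epsilon_1$ and $|\hat b-b|\le C(\epsilon_2+q_a\epsilon_1)$. The score is $-\hat b\int_0^1\ell'(Y_i,\hat\mu-s\hat b)\,ds$. Since $|b|\le Cq_a$ and $\ell',\ell''$ are bounded on $J$, its error is at most $C(\epsilon_2+q_a\epsilon_1)$. In the opposite case, the error is at most a constant, and hence at most $C(\epsilon_2+\epsilon_1^2)$. Hoeffding's and Bernstein's inequalities give $\|\epsilon_1\|_{L^{2r}}\le C\sqrt{r/K}$ and $\|\epsilon_2\|_{L^r}\le C(\sqrt{q_ar/K}+r/K)$. This proves the first claim.

At each $x$, the full and the reduced ensemble are averages of $K$ bounded i.i.d.\ variables, and the loss is Lipschitz. This proves the second claim. If the reduced ensemble reuses the trained predictors, condition on the number of these that omit $j$. That number is at least $(1-c_1)K/2$ except with probability $C/K$. \qed

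\subsubsection{Proof of Lemma~\ref{lem:oob}}
Put $\Omega=\sum_F\omega_F\sqrt{\kappa_F}$, $\psi_i=\phi(\cdot;\hat f^{-i})-\phi(\cdot;f^\circ)$ and $V_i=\psi_i(Z_i)-\cP\psi_i$. Let $\bbE_l$ integrate out $Z_l$ only. Then $\bbE_iV_i=0$, and Lemma~\ref{lem:bag} gives
\[
\|V_i\|_{L^2}\le C\Omega/\sqrt N,\qquad\|V_i-\bbE_lV_i\|_{L^2}\le C\Omega/N\quad(l\ne i).
\]
The variable $\bbE_lV_i$ does not depend on $Z_l$, so it is orthogonal to both $V_l$ and $\bbE_iV_l$. The same holds with $i$ and $l$ exchanged. Therefore
\[
\bbE V_iV_l=\bbE(V_i-\bbE_lV_i)(V_l-\bbE_iV_l)\le C\Omega^2/N^2,
\]
and $\|N^{-1/2}\sum_iV_i\|_{L^2}\le C\Omega/\sqrt N$. The rest of $\bbG(\phi)-\bbG^\circ(\phi)$ is $N^{-1/2}\sum_i\cP[\phi(\cdot;\hat f^{-i})-\phi(\cdot;\hat f)]$. It obeys the same bound, by the last claim of Lemma~\ref{lem:bag}. \qed

\subsubsection{Proof of Lemma~\ref{lem:smooth}}
\begin{lem}[Change of measure]\label{lem:measure}
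Let $\pi$ be an envelope of $q^\circ$, let $q\in\cQ$ satisfy $v=\|q-q^\circ\|_\pi\le1$, and let $\rho_q=dP_q/dP_\pi$. Then $\|\rho_q-\rho_{q^\circ}\|_{L^2(P_\pi)}\le Cv$. For every array and every point $x$,
\[
\sum_a\pi_au_a(q^\circ)^2\le C,\qquad\sum_a\pi_a\big(u_a(q)-u_a(q^\circ)\big)^2\le Cv^2 .
\]
\end{lem}
We have
\begin{equation}\label{eq:Adiff}
A_a(q)-A_a(q^\circ)=\bbE_{F\sim P_\pi}\big[(\rho_q-\rho_{q^\circ})(F)\,A_{a,F}\big],
\end{equation}
and this vector has norm at most $Cv$ by Lemma~\ref{lem:measure}. Lemma~\ref{lem:analytic} then gives $|\partial_a|\le Cv$. Using $\Psi=u_a\Psi_1+p\Psi_2$, it also gives
\[
|\partial_a|\le C\Big(|u_a(q)-u_a(q^\circ)|+v|u_a(q^\circ)|+|p(q)-p(q^\circ)|+v\,p(q^\circ)\Big).
\]
On the convex set $\cQ$, the function $p$ and its partial derivatives are bounded by $e^{-m}/(1-\delta)$. Since $\|q-q^\circ\|_1\le\sqrt{m+2}\,v$, the last two terms are at most $C\sqrt m\,e^{-m}v$. Their contribution to $\sum_a\pi_a\partial_a^2$ is at most $Cm^2e^{-2m}v^2\le Cv^2$. Lemma~\ref{lem:measure} bounds the contribution of the first two terms. \qed

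\subsubsection{Proof of Lemma~\ref{lem:equi}}
For $k\ge1$ and feature sets $F_1,\dots,F_k$, define
\[
\phi_{F_1,\dots,F_k}(z;f)=\Psi^{[k]}\big(y,A_j(q^\circ)\big)\big[A_{j,F_1},\dots,A_{j,F_k}\big].
\]
Each of the $k+1$ vectors on the right is bounded, and is Lipschitz in $f$ in the sense of Lemma~\ref{lem:oob} with weights of total mass $3$. By Lemma~\ref{lem:analytic}, after enlarging $C$, the function $\phi_{F_1,\dots,F_k}$ is bounded by $C^k$ and is Lipschitz with weights of total mass at most $C^k$. Since $\kappa_F\le N$, Lemma~\ref{lem:oob} gives $\|\bbG(\phi_{F_1,\dots,F_k})\|_{L^2}\le C^k$. Now draw $F_1,\dots,F_k$ independently from $P_\pi$, and put
\[
\Xi_k=\big(\bbE_{F_1,\dots,F_k}\bbG(\phi_{F_1,\dots,F_k})^2\big)^{1/2}.
\]
This is a function of $\bZ$ alone, and $\bbE\,\Xi_k\le C^k$.

Let $\|q-q^\circ\|_\pi\le v\le c$ and $\eta=\rho_q-\rho_{q^\circ}$. By Lemma~\ref{lem:analytic} and \eqref{eq:Adiff}, the Taylor series of $\Psi(y,\cdot)$ around $A_j(q^\circ)$ converges at $A_j(q)$, uniformly in $z$ and $f$. Inserting \eqref{eq:Adiff} into each term, and using the linearity of $\bbG$, gives
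\[
\bbG_q-\bbG_{q^\circ}=\sum_{k\ge1}\bbE_{F_1,\dots,F_k}\big[\eta(F_1)\cdots\eta(F_k)\,\bbG(\phi_{F_1,\dots,F_k})\big].
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:measure}, the absolute value is at most $\sum_{k\ge1}(Cv)^k\,\Xi_k$. This bound does not depend on $q$. For small enough $c$, its expectation is at most $Cv$. \qed

\subsubsection{Proof of Lemma~\ref{lem:update}}
We have $m\ge M\min\{\delta,\lambda c_0/M\}$ and $M\delta>m$, so $\lambda\le m/c_0$. Let $\lambda^\circ$ be the multiplier of $w^\circ$, and suppose first that $\lambda\ge\lambda^\circ$. At least $M-m/\delta\ge(1-c_1)M$ indices satisfy $\lambda w_a<\delta$. Hence
\[
m\ge\sum_a\min\{\delta,\lambda^\circ w_a\}+(\lambda-\lambda^\circ)(1-c_1)c_0\ge m-\lambda^\circ\|w-w^\circ\|_1+(\lambda-\lambda^\circ)(1-c_1)c_0 .
\]
The other case is symmetric, so $|\lambda-\lambda^\circ|\le C\min\{\lambda,\lambda^\circ\}\|w-w^\circ\|_1$. In particular, $|\lambda/\lambda^\circ-1|\le C(\|x\|_1+b)\le C$. Changing first the weight and then the multiplier gives
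\[
|q_a-q_a^\circ|\le\lambda x_a+\lambda b/M+|\lambda/\lambda^\circ-1|\,q_a^\circ .
\]
Finally, $\lambda^\circ c_0/M\le m/M<\delta$ implies $q_a^\circ\ge\lambda^\circ c_0/M$. Thus $\lambda b/M\le Cbq_a^\circ$. \qed

\subsubsection{Proof of Lemma~\ref{lem:track}}
We may assume that $\eps\le1$, so that $K_t\ge M\log M$ for all $t<T$. Fix $t<T$, drop the superscript $t$, and put $\Gamma_t=\min\{\Gamma,(C_*m)^{t-1}\}$. Define the Monte Carlo error and the sampling error by
\[
\epsilon_a^{\rm mc}=\bar\Delta_a-q_a\bar g_a(q),\qquad\epsilon_a^{\rm s}=\bar g_a(q^\circ)-\cP g_a(\cdot;f^\circ,q^\circ).
\]
With $m_1=1$ and $m_t=\sqrt m$ for $t\ge2$, let
\[
\zeta_t=\Big(\|\epsilon^{\rm mc}\|_\pi+\max_a\frac{|\epsilon^{\rm mc}_a|}{R_a}+m_t\max_a|\epsilon_a^{\rm s}|\Big)\ind\big(E_t<1/2\big).
\]

\paragraph{Bounding the noise.} By \eqref{eq:fixedq} and Hoeffding's inequality, $\|\epsilon_a^{\rm s}\|_{\psi_2}\le C\sqrt{\kappa/N}$. The event $\{E_t<1/2\}$ is determined before the minipatches of iteration $t$ are drawn. On this event $q_a\le2R_a$. Moreover $\sum_a1/\pi_a\le M^2$, so
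\[
\sum_a\frac{q_a}{\pi_a}\le M+v_t\Big(\sum_a\frac1{\pi_a}\Big)^{1/2}\le2M .
\]
We apply Lemma~\ref{lem:mc} conditionally, with $r=2$ for the first term of $\zeta_t$. For the second term we take $r=2+\log M$ and use $R_a\ge1/M$. This gives
\begin{equation}\label{eq:noise}
\bbE\zeta_t\le C\sqrt{\frac{M\log M}{K_t}}+Cm_t\sqrt{\frac{\kappa\log M}N}.
\end{equation}

\paragraph{Bounding the scores.} Work on the event $\{\hat\Gamma\le\Gamma,\ E_t<1/2\}$, and let $x_a=|\bar\Delta_a-\Delta_a^\circ(q^\circ)|$. We have
\[
\bar\Delta_a-\Delta_a^\circ(q^\circ)=\epsilon_a^{\rm mc}+(q_a-q_a^\circ)\bar g_a(q)+q_a^\circ\big(\bar g_a(q)-\bar g_a(q^\circ)\big)+q_a^\circ\epsilon_a^{\rm s}.
\]
Lemma~\ref{lem:smooth} holds pointwise, so it also holds for the averages $\bar g_a$. Since $q_a^\circ\le\min\{R_a,\pi_a\}$ and $\|q^\circ\|_\pi\le\sqrt m$, we obtain
\begin{equation}\label{eq:xbound}
x_a\le CR_a(E_t+\zeta_t)\quad\text{for all }t,\qquad\|x\|_\pi\le C(E_t+\zeta_t)\quad\text{for }t\ge2 .
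\end{equation}

\paragraph{Bounding the minimum.} Let $l=j_{\min}^{(t)}$, and choose $s\le t$ with $R_l^{(t)}=q_l^{\circ(s)}=R_l^{(s)}$. Since $e_s<1/2$, we have $R_l^{(t)}\le2q_l^{(s)}\le2\Gamma m/M$. So $l\in\cM_t$, and the minimum in \eqref{eq:update} may be restricted to $\cM_t$. It follows that $|w_a-w_a^\circ|\le x_a+b/M$, where, by \eqref{eq:growth} and \eqref{eq:xbound},
\[
b=M\max_{a\in\cM_t}x_a\le Cm\Gamma_t(E_t+\zeta_t).
\]
For $t=1$ we have $\cM_1=[M]$, and we replace $(x,b)$ by $(0,2b)$. Both bounds in \eqref{eq:xbound} then hold for every $t$.

\paragraph{The recursion.} If $\|x\|_1+b\le1$, then Lemma~\ref{lem:update} and \eqref{eq:pi} give
\begin{align*}
e_{t+1}&\le C\Big(m\max_a\frac{x_a}{R_a}+\|x\|_1+b\Big)\le Cm\Gamma_t(E_t+\zeta_t),\\
v_{t+1}&\le C\Big(m^{3/2}\|x\|_\pi+\sqrt m\,(\|x\|_1+b)\Big)\le Cm^{3/2}\Gamma_t(E_t+\zeta_t).
\end{align*}
If $\|x\|_1+b>1$, then $E_{t+1}<\|x\|_1+b\le Cm\Gamma_t(E_t+\zeta_t)$. These constants do not depend on $C_*$. For large enough $C_*\ge2$, we therefore have, on $\{\hat\Gamma\le\Gamma\}$,
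\[
E_{t+1}\le C_*m^{3/2}\Gamma_t(E_t+\zeta_t).
\]
This inequality is trivial when $E_t=1/2$. Since $E_1=0$, it gives $E_T\le\sum_{t<T}\Lambda_t\zeta_t$. Now use \eqref{eq:noise} and $m_t\Lambda_t\le2^{1-t}\Lambda_1$. For the infinite-ensemble run, the proof is the same with $\epsilon^{\rm mc}=0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:uniform}}
There are at most $M^k$ feature sets of size $k$. By a union bound, any variables with $\|V_F\|_{\psi_2}\le1$ therefore satisfy
\begin{equation}\label{eq:maximal}
\bbE\max_{F\ne\emptyset}\frac{|V_F|}{\sqrt{|F|}}\le C\sqrt{\log M}.
\end{equation}
By Lemma~\ref{lem:bag}, we may apply this to $c\,(\hat f_F^{-i}(X_i)-f_F^\circ(X_i))/\sqrt{\kappa_F/N}$. By \eqref{eq:mass}, $\sum_F\omega_F^{q,a}\sqrt{|F|\kappa_F}\le C\sqrt{m\kappa}$ for all $q$ and $a$. So \eqref{eq:lipf} gives
\[
\bbE\sup_{q,a}\big|g_a(Z_i;\hat f^{-i},q)-g_a(Z_i;f^\circ,q)\big|\le C\sqrt{\kappa m\log M/N}.
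\]

It remains to bound the empirical process of the i.i.d.\ variables $g_a(Z_i;f^\circ,q)$. We use symmetrization and the following inequality of \citet{maurer2016}. For $L$-Lipschitz functions $\psi_i:\bbR^4\to\bbR$, vectors $A^i(\theta)\in\bbR^4$ and independent uniform signs $\epsilon_i,\epsilon_{ik}$,
\[
\bbE\sup_\theta\sum_i\epsilon_i\psi_i\big(A^i(\theta)\big)\le\sqrt2\,L\,\bbE\sup_\theta\sum_{i,k}\epsilon_{ik}A^i_k(\theta).
\]
Take $\theta=(q,a)$, let $A^i(\theta)$ be $A_a(q)$ for the array $f^\circ$ at $X_i$, and let $\psi_i$ be a Lipschitz extension of $\pm\Psi(Y_i,\cdot)$ from $\cR$. The coordinates $q_a$ and $p$ do not depend on $i$, so they contribute $O(\sqrt N)$. The coordinates $u$ and $u_a$ each contribute at most
\[
\bbE\sup_{q,a}\sum_F\omega_F^{q,a}\Big|\sum_i\epsilon_if_F^\circ(X_i)\Big|\le C\sqrt{mN\log M},
\]
by \eqref{eq:maximal} and \eqref{eq:mass}. Dividing by $N$ finishes the proof. \qed

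\subsection{Proofs of Supporting Lemmas}\label{app:support}
\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
The set $\cR$ is bounded. On it, the denominators $1-p$ and $1-p-q_a$ are bounded below, and the segment from $\mu$ to $\mu-q_aD_a$ lies in $J$. A complex perturbation of size $c$ keeps the denominators away from zero and moves this segment by less than $1/(2B)$. In that region $\ell'$ is holomorphic and, by Cauchy's estimate, bounded. This proves holomorphy and boundedness. Cauchy's estimates then bound $\Psi^{[k]}$ by $C^{k+1}$ on the $c/2$-neighborhood of $\cR$, and likewise for $\Psi_1$ and $\Psi_2$. The Lipschitz bounds follow from the derivative bounds for two points within distance $c/2$, and from boundedness for points farther apart.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bag}]
Given $X^*$, the variable $U=f_F(X^*)$ is a $U$-statistic of order $n$ in $N'\in\{N-1,N\}$ observations, with kernel bounded by $B$. Let $U^{(l)}$ be its value after $Z_l$ is replaced by an independent copy, and let $\varpi=n/N'$.

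The inequality $\bbP(|U-\bbE U|\ge x)\le2\exp(-\lfloor N'/n\rfloor x^2/(2B^2))$ of \citet{hoeffding1963} gives the first claim with $n$ in place of $\kappa_F$. Next, write the variance of the kernel as $\sum_{k\ge1}\varsigma_k\le B^2$ according to its Hoeffding decomposition. The component of $U$ of order $k$ has variance $\binom nk\binom{N'}k^{-1}\varsigma_k\le\varpi^k\varsigma_k$. Therefore
\[
\bbE(U-U^{(l)})^2\le\frac2{N'}\sum_kk\varpi^k\varsigma_k\le\frac{2B^2\varpi}{N'(1-\varpi)}\le\frac{Cn}{N^2}.
\]

Now let $|F|\le4\max\{m,\log n\}$. The difference $U-U^{(l)}$ is $\varpi$ times an average of kernel differences. Given $X^*$ and the other observations, it is centered and has $\psi_2$-norm at most $\varpi\,\stb(n)$. This gives the second claim with $n^2\stb^2(n)$ in place of $\kappa_F$. By Jensen's inequality, the $N'$ Doob martingale differences of $U$ are conditionally sub-Gaussian with parameter $C\varpi\,\stb(n)$, which gives the first claim with the same substitution. Both claims follow, because $\min\{n,n^2\stb^2(n)\}\le\kappa$.

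For the last claim, note that $\hat f_F=N^{-1}\sum_l\hat f_F^{-l}$. For $l\ne i$, the predictor $\hat f_F^{-l}$ is obtained from $\hat f_F^{-i}$ by replacing $Z_l$ with $Z_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
The formula
\[
\rho_q(F)=\prod_a\Big(1+\frac{(q_a-\pi_a)(\ind(a\in F)-\pi_a)}{\pi_a(1-\pi_a)}\Big)
\]
extends $\rho_q$ to complex $q$. By independence,
\[
\bbE_{P_\pi}|\rho_q|^2=\prod_a\Big(1+\frac{|q_a-\pi_a|^2}{\pi_a(1-\pi_a)}\Big)\le\exp\Big(\frac{\|q-\pi\|_\pi^2}{1-\delta}\Big).
\]
We have $\delta\le c_1$ and $\|q^\circ-\pi\|_\pi^2\le\sum_a(\pi_a-q_a^\circ)\le2$. So the right side is at most $C$ on the complex ball $\|q-q^\circ\|_\pi\le3$.

Let $\|\psi\|_{L^2(P_\pi)}\le1$. The polynomial $u_\psi(q)=\bbE_{P_\pi}[\rho_q\psi]$ is bounded by $C$ on this ball. Take $\|q-q^\circ\|_\pi\le1$ and $\|x\|_\pi=\|x'\|_\pi=1$. Cauchy's estimates for $(s,s')\mapsto u_\psi(q+sx+s'x')$ on the unit polydisc give
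\[
|\nabla u_\psi(q)^\top x|\le C,\qquad|x^\top\nabla^2u_\psi(q)\,x'|\le C .
\]
Integrating the first bound from $q^\circ$ to $q$ and taking the supremum over $\psi$ proves the first claim. For the other two, take $\psi(F)$ to be the value of $f_F/B$ at the given point. The dual norm of $\|\cdot\|_\pi$ is $y\mapsto(\sum_a\pi_ay_a^2)^{1/2}$. Hence the first bound at $q^\circ$ gives the second claim, and integrating the second bound from $q^\circ$ to $q$ gives the third.
\end{proof}

\section{Justification of the Sparsity Assumption}\label{app:additive}
Consider the squared loss, with responses in $J$ and independent features. Suppose that $\bbE[Y\mid X=x]=\sum_{a\in\cS}\psi_a(x_a)$, where the $\psi_a$ are centered and $\delta|\cS|\le m/2$. Put $\psi_a=0$ outside $\cS$. The regression function given the features in $F$ is $f_F^\star=\sum_{a\in F}\psi_a$. Assume that the bias of the base learner satisfies $\|f_F^\circ-f_F^\star\|_{L^2(\cP)}\le\nu_0$ for all $|F|\le4m$.

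For the array $f^\star$, we have $\mu=\sum_lq_l\psi_l+O(e^{-m})$ and $D_a=\psi_a+O(e^{-m})$. For the squared loss, \eqref{eq:g} reads $g_a=D_a\big(2(y-\mu)+q_aD_a\big)$. By \eqref{eq:lipf} and \eqref{eq:chernoff}, uniformly in $q$ and $a$,
\[
\Big\|g_a(\cdot;f^\circ,q)-\psi_a\Big(2y-2\sum_lq_l\psi_l+q_a\psi_a\Big)\Big\|_{L^2(\cP)}\le\nu:=C(\nu_0+e^{-m}).
\]
So $\Delta_a^\circ(q)/q_a$ is within $\nu$ of $(2-q_a)\cP\psi_a^2$. Assumption~\ref{ass:sparse} therefore holds if $\min_{a\in\cS}\cP\psi_a^2\ge16c_0/m+\nu$.

Now let $j\in\cS$, and suppose that $\cP\psi_j^2$ and $\Var(Y\mid X)$ are bounded below. If the sequence $\eps$ of Theorem~\ref{thm:sparse} tends to zero, the last display shows that $\tau$ in \eqref{eq:expansion} is bounded below. The proof of Theorem~\ref{thm:sparse} shows that \eqref{eq:expansion} applies and that $q_j^{(T)}=\delta$ with probability tending to one. Hence $\eps$ is negligible once $K_T\gg N$. In this model, $\hat\bbC_j$ has asymptotic coverage $1-\alpha$ for every $T\ge1+\log_2M$, provided that
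\[
m\to\infty,\quad\nu_0\ll m^{-3/2},\quad N\gg\kappa m^4\log M,\quad\min_{t<T}K_t\gg m^2M\log(MT),\quad K_T\gg N .
\]

\end{document}
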